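# Sharp Generalization Bounds for Adversarial Training with Arbitrary Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Known stability bounds for adversarial training assume an exact or a Lipschitz attack, or contain a term that does not vanish with the sample size $n$. We prove a vanishing bound that assumes nothing about the training attack except the set in which its perturbations lie. For a smooth loss and a bounded training horizon, the robust generalization gap is at most of order $(1+\text{Gaussian width of this set})/\sqrt n$, up to logarithms. The bound is independent of the number of parameters, the number of steps and the expansiveness of the attack. For strongly convex losses it holds however long training lasts. A refined form, stated with entropy numbers, has a matching lower bound for every perturbation set. In particular, when the perturbation can change the gradient by a constant, the worst-case gap of sign-PGD training in input dimension $d$ is $\min\{1,\sqrt{d/n}\}$ up to logarithms. For the steepest-ascent attacks $G_p$-PGD we find a transition at $p=2$. Finally, we show that the sign function acts differently in evaluation: on one fixed strongly convex problem with two parameters, the gap measured by sign-PGD stays constant as $n\to\infty$.

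## 1 Introduction

Adversarial training (AT) runs stochastic gradient descent (SGD) on inputs perturbed by an attack, most often projected gradient descent with signed gradients (sign-PGD; Madry et al., 2018). The resulting models generalize much worse than those obtained by standard training (Rice et al., 2020). Under the smoothness conditions with which Hardt et al. (2016) explain the generalization of SGD, does the generalization gap of AT vanish with the sample size, and at what rate?

Existing analyses leave this open even for strongly convex losses. The vanishing bound of Xing et al. (2021) needs the inner maximization to be solved exactly. The bounds of Xiao et al. (2022) and Wang et al. (2024) contain a term that is proportional to the perturbation radius and independent of $n$. Tian & Mao (2025) obtain a $1/n$ rate in terms of the *expansiveness* of the attack, a Lipschitz-type constant with respect to the weights. Their bound grows exponentially with the number of steps unless this constant is small. They also show that the sign function, and the whole family of steepest-ascent maps $G_p$ containing it, have poor Lipschitz constants. They suggest that this points to an intrinsic difficulty of AT, and note that upper bounds alone cannot establish one.

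In this paper we determine the size of this difficulty. Suppose that the perturbations used in training lie in a set $\mathcal U$. For **every** attack we show that

$$
\text{robust generalization gap}\;\lesssim\; L_{\mathcal W}\,H\;\frac{L_{\mathcal W}+\Gamma_{\mathcal X}\,\mathrm{wd}(\mathcal U)}{\sqrt n}\,\ln^2 n .
$$

Here $L_{\mathcal W}$ bounds the weight gradient, $\Gamma_{\mathcal X}$ is its Lipschitz constant in the input, and $\mathrm{wd}$ is the Gaussian width. The horizon $H$ is the sum of the step sizes for convex losses, and is at most $1/\mu$ for $\mu$-strongly convex losses. The attack may be discontinuous or randomized, may have memory, and may inspect the whole training set.

The proof does not compare runs on neighbouring datasets. We freeze the adversarial examples produced in one run, and show that a few of them, coarsely quantized, suffice to replay that run approximately. The attack is never called during the replay, so its regularity plays no role.

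We then prove that a refined form of the bound is sharp for every $\mathcal U$, and that the usual PGD attacks attain it. When $\Gamma_{\mathcal X}\epsilon\sqrt d$ is comparable to $L_{\mathcal W}$, sign-PGD training of a strongly convex model needs $\tilde\Theta(d)$ samples in the worst case to reach a small constant gap. Standard training needs $O(1)$. For $G_p$-PGD with a fixed step budget, the rate is free of polynomial dependence on $d$ exactly when $p<2$.

These upper bounds concern the standard loss, the true adversarial loss, and every other evaluation loss that is Lipschitz in the weights. When sign-PGD is also used for *evaluation*, the bound of Tian & Mao converges to a constant, and they leave open whether the gap itself vanishes. We show that it need not, and that their constant is optimal up to a factor of two.

## 2 Other Related Works

**Robust generalization** Rademacher bounds for the adversarial loss are known for linear models (Yin et al., 2019) and norm-bounded networks (Mustafa et al., 2022; Xiao et al., 2024a). The idea of covering the perturbation set appears in Mustafa et al. (2022). These results use the structure of the model class. Under smoothness and convexity alone, uniform convergence depends on the number of parameters (Shalev-Shwartz et al., 2010; Feldman, 2016). Xiao et al. (2024b) remove the non-vanishing stability term by changing the training algorithm. We keep the algorithm unchanged.

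**Covering the iterates of SGD** The closest technique is that of Park et al. (2022); see also Sachs et al. (2023). For piecewise strongly convex losses and a constant step size $\tau$, they describe an iterate by all of its most recent updates. At least order $1/(\mu\tau)$ updates are needed, so the bound becomes vacuous for small steps. Our description has a length independent of the step sizes and does not need strong convexity. It applies Maurey's sampling argument (Pisier, 1981) to a nonlinear recursion. The sampling is done at several scales, as in entropy bounds for convex hulls (Carl et al., 1999), and is combined with chaining and sample compression (Littlestone & Warmuth, 1986).

**Lower bounds** In the lower bounds of Sections 4 and 5, one block of weights records the sample and another is steered towards a direction that overfits it. This design comes from stochastic convex optimization (Feldman, 2016; Amir et al., 2021; Schliserman et al., 2024; Burla & Livni, 2026), where gradient methods are steered by a non-smooth loss. Here the loss is smooth and the attack does the steering.

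## 3 Problem Setup and Preliminaries

We follow the notation of Tian & Mao (2025). The Euclidean norm is $\|\cdot\|$, and $x[i]$ is a coordinate of $x$. The letters $c,C$ denote positive absolute constants. The training set $S=(z_i)_{i=1}^n$, with $z_i=(x_i,y_i)$ and $n\ge2$, is drawn i.i.d. from a distribution $\mathcal D$ on $\mathbb R^d\times\mathcal Y$. The weights lie in a closed convex set $\mathcal W$ with non-empty interior in a Euclidean space of any dimension. We assume that the loss satisfies

$$\|\nabla_w f(w,x,y)\|\le L_{\mathcal W},\tag{1}$$

$$\|\nabla_w f(w,x,y)-\nabla_w f(w',x',y)\|\le\Gamma_{\mathcal X}\|x-x'\|+\beta\|w-w'\|,\tag{2}$$

$$w\mapsto f(w,x,y)-\tfrac\mu2\|w\|^2\ \text{ is convex},\qquad \mu\in[-\beta,\beta].\tag{3}$$

Condition (3) with $\mu=-\beta$ follows from (2), so non-convex losses are included. When needed, $L_{\mathcal X}$ denotes a Lipschitz constant of $f$ in $x$.

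**AT algorithms** Fix a compact set $\mathcal U\subset\mathbb R^d$ and a point $w_0\in\mathcal W$ independent of $S$. A *run* on $S$ is a sequence

$$
w_t=\Pi_{\mathcal W}\Big[w_{t-1}-\frac{\tau_t}{|B_t|}\sum_{(i,u)\in B_t}\nabla_w f(w_{t-1},x_i+u,y_i)\Big],\qquad t=1,\dots,T.\tag{4}
$$

Here $\Pi_{\mathcal W}$ is the Euclidean projection, $0<\tau_t\le1/\beta$, and $B_t$ is any finite non-empty list of pairs from $\{1,\dots,n\}\times\mathcal U$. The usual algorithm $A_\pi$ with attack $\pi$ is a special case. At each step it draws one index $i$ uniformly and takes $x_i+u=\pi(x_i;y_i,w_{t-1})$.

The *horizon* of a run is

$$\sum_{t=1}^T\tau_t\prod_{s=t+1}^T(1-\mu\tau_s).$$

It equals $\sum_t\tau_t$ if $\mu=0$, and telescopes to $\big(1-\prod_t(1-\mu\tau_t)\big)/\mu$ otherwise. It is therefore at most $1/\mu$ if $\mu>0$, and at most $(e^{|\mu|\sum_t\tau_t}-1)/|\mu|$ if $\mu<0$. Let $\mathrm{Reach}_H(S)$ be the set of endpoints of all runs on $S$ with horizon at most $H$.

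**Generalization w.r.t. an evaluation loss** For a loss $\ell(w,z)$ that is integrable in $z$, let

$$\mathrm{gap}_\ell(w):=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)-\frac1n\sum_{i=1}^n\ell(w,z_i).$$

A perturbation map $J(x;y,w)\in\mathbb B_\infty(x,\epsilon)$ induces the loss $f_J(w,x,y)=f(w,J(x;y,w),y)$. We write $\mathrm{GG}_n(J,A)=\mathbb E\,\mathrm{gap}_{f_J}(A(S))$.

The identity $J^{\rm id}$ gives the standard loss, and the exact maximizer $J^*$ gives the adversarial loss. Both are Lipschitz in $w$ with constant $L_J=L_{\mathcal W}$. If $J$ is $q$-Lipschitz in $w$, then $f_J$ is Lipschitz with constant $L_J=L_{\mathcal W}+qL_{\mathcal X}$.

**Size of the perturbation set** The entropy number $e_k(\mathcal U)$ is the least $\rho$ such that $\mathcal U$ is covered by $2^k$ closed balls of radius $\rho$ with centres in $\mathcal U$. Our bounds are governed by

$$\mathcal C_n:=L_{\mathcal W}+\max_{1\le k\le n}\sqrt k\,\min\{L_{\mathcal W},\,\Gamma_{\mathcal X}e_k(\mathcal U)\}.\tag{5}$$

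The Gaussian width is $\mathrm{wd}(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\langle\xi,u\rangle$ with $\xi\sim N(0,I_d)$. Sudakov's inequality states that a set containing $M$ points at mutual distances at least $\rho$ has width at least $c\rho\sqrt{\ln M}$. If $e_k(\mathcal U)>0$, repeatedly choosing a farthest point gives $2^k$ points of $\mathcal U$ at mutual distances at least $e_k(\mathcal U)$. Hence

$$\sqrt k\,e_k(\mathcal U)\le C\,\mathrm{wd}(\mathcal U),\qquad \mathcal C_n\le L_{\mathcal W}+C\,\Gamma_{\mathcal X}\mathrm{wd}(\mathcal U).\tag{6}$$

## 4 Generalization of Adversarial Training with Arbitrary Attacks

We first show that every reachable model has a short description. Let $\Lambda=1+\lfloor\log_2n\rfloor$. All proofs are deferred to Appendix A.

**Lemma 4.1** (Compression of runs). *Suppose that $f$ satisfies (1)–(3). Let $H>0$ and $1\le m\le n$. There is a map $\mathrm{Dec}_m$ from bit strings and datasets to $\mathcal W$ with two properties.*

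1. *A string $\sigma$ determines a set of at most $|\sigma|/\Lambda$ indices, and $\mathrm{Dec}_m(\sigma,S)$ depends on $S$ only through the samples with these indices.*
2. *For every $S$ and every $w\in\mathrm{Reach}_H(S)$, there is a string of length $|\sigma|\le60m\Lambda$ with*
$$\|\mathrm{Dec}_m(\sigma,S)-w\|\le14H\mathcal C_n\sqrt{\Lambda/m}.$$

Chaining over $m$ gives our main result.

**Theorem 4.2.** *Suppose that $f$ satisfies (1)–(3) and that $\ell$ is $L_\ell$-Lipschitz in $w$. Let $H>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every $w\in\mathrm{Reach}_H(S)$ satisfies*

$$|\mathrm{gap}_\ell(w)-\mathrm{gap}_\ell(w_0)|\le C\,L_\ell\,H\,\mathcal C_n\,\frac{\ln^2n+\ln(1/\delta)}{\sqrt n}.\tag{7}$$

One event covers all attacks, batch orders, step sizes and stopping times, even if they are chosen after seeing $S$. We have $\mathbb E\,\mathrm{gap}_\ell(w_0)=0$ and $\mathrm{wd}(\mathbb B_\infty(0,\epsilon))\le\epsilon d$. Integrating (7) over $\delta$ and using (6) therefore gives the following.

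**Corollary 4.3.** *Suppose that $f$ satisfies (1)–(3). Let $\pi$ be any attack with values in $\mathbb B_\infty(x,\epsilon)$, and run $A_\pi$ with horizon at most $H$. If $J$ is $J^{\rm id}$, $J^*$, or Lipschitz in $w$, then*

$$|\mathrm{GG}_n(J,A_\pi)|\le C\,L_J\,H\,(L_{\mathcal W}+\Gamma_{\mathcal X}\epsilon d)\,\frac{\ln^2n}{\sqrt n}.\tag{8}$$

*For a $\mu$-strongly convex loss, this holds with $H=1/\mu$ for every $T$.*

The next theorem shows that (5) is the right complexity measure for each individual set $\mathcal U$.

**Theorem 4.4.** *Let $\mathcal U$ be compact, $\Gamma>0$ and $2\le k\le n$. There are*

- *a distribution $\mathcal D$ and a loss $f$ satisfying (1)–(3) with $L_{\mathcal W}=6$, $\Gamma_{\mathcal X}=\Gamma$, $\mu=1/2$ and $\beta=3$,*
- *a deterministic attack $\pi(x;y,w)\in x+\mathcal U$, and*
- *a $1$-Lipschitz evaluation loss $\ell$,*

*such that, from $w_0=0$, for every constant step size $\tau\le1/(1000n^2)$ and every $T\ge7/\tau$,*

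$$\mathbb E\,\mathrm{gap}_\ell(A_\pi(S))\ge c\sqrt{k/n}\,\min\{1,\Gamma e_k(\mathcal U)\}.$$

Here $H\le2$. Maximizing over $k$ matches (7), up to the logarithmic factor and the additive $1/\sqrt n$ term. The normalization loses nothing. Replacing $f(w,\cdot)$ by $L^2h\,f(w/(Lh),\cdot)$ and $\tau$ by $h\tau$ multiplies $L_{\mathcal W}$ and $\Gamma_{\mathcal X}$ by $L$, the horizon by $h$, and the iterates by $Lh$.

**Comparison with existing bounds for AT** For convex and strongly convex losses, the bounds of Xiao et al. (2022) read, in our notation,
$$O\big(L_{\mathcal W}H(\Gamma_{\mathcal X}\epsilon\sqrt d+L_{\mathcal W}/n)\big).$$
Up to logarithms, (8) multiplies the non-vanishing term by $\sqrt{d/n}$, at the price of replacing $L_{\mathcal W}/n$ by $L_{\mathcal W}/\sqrt n$.

For an attack of expansiveness $q$, the convex bound of Tian & Mao (2025) is proportional to $n^{-1}\sum_{t\le T}(1+q\Gamma_{\mathcal X}/\beta)^t$. Their strongly convex bound is uniform in $T$ when $q<\mu/(2\Gamma_{\mathcal X})$. Corollary 4.3 needs no condition on $q$.

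## 5 Revisit of PGD-Based AT

For $p\in(1,\infty]$ with conjugate exponent $p'$, let

$$G_p(v)=\frac{\mathrm{sgn}(v)\odot|v|^{p'-1}}{\|v\|_{p'}^{p'-1}},\qquad \mathrm{sgn}(0)=0,\quad G_p(0)=0.$$

Let $G_1(v)$ be the signed basis vector of a coordinate of $v$ of largest magnitude. The attack $G_p$-PGD starts at $x'=x$ and applies the update
$$x'\leftarrow\Pi_{\mathbb B_\infty(x,\epsilon)}\big[x'+\lambda G_p(\nabla_{x'}f(w,x',y))\big]$$
$K$ times. Sign-PGD is the case $p=\infty$.

Put $r=Kλ$ for $p<\infty$, and $r=\min\{\epsilon,K\lambda\}$ for $p=\infty$. Define

$$
\Psi_p(n,d)=\begin{cases}d^{1-1/p}/\sqrt n,& d\le n,\\ n^{1/2-1/p},& d>n,\ p\le2,\\ d^{1/2-1/p},& d>n,\ p\ge2.\end{cases}
$$

**Corollary 5.1.** *Let $\pi$ be $G_p$-PGD with $p\in[1,\infty]$, and run $A_\pi$ with horizon at most $H$. Under the conditions of Theorem 4.2,*

$$|\mathbb E\,\mathrm{gap}_\ell(A_\pi(S))|\le C\,L_\ell H\Big(\frac{L_{\mathcal W}}{\sqrt n}+\Gamma_{\mathcal X}\,r\,\Psi_p(n,d)\sqrt{\ln 2d}\Big)\ln^2n .$$

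The attack in Theorem 4.4 was designed to cause overfitting. We now show that $G_p$-PGD, with any number of steps, can do equal harm.

**Theorem 5.2.** *Let $\pi$ be $G_p$-PGD with $p\in(1,\infty]$, where $K\lambda\le\epsilon$ if $p<\infty$. Let $d\ge12$. Put $d_0=d$ if $p\ge2$, and $d_0=\min\{d,6n\}$ if $p<2$. Let $R=r\,d_0^{1/2-1/p}$ and $0<\Gamma\le1/R$.*

*There are a distribution $\mathcal D$ and a $C^2$ loss $f$ satisfying (1)–(3), with $L_{\mathcal W}=6$, $\Gamma_{\mathcal X}=\Gamma$, $\mu=1/2$ and some finite $\beta$, such that the following hold from $w_0=0$, for every constant step size $\tau\le\min\{1/\beta,1/(1000n^2)\}$ and every $T\ge7/\tau$.*

*(a) For a $1$-Lipschitz evaluation loss $\ell$,*
$$\mathbb E\,\mathrm{gap}_\ell(A_\pi(S))\ge c\,\Gamma r\,\Psi_p(n,d).$$

*(b) Let $\kappa=1$ if $d\ge6n$, and $\kappa=\Gamma R$ otherwise. For each $J\in\{J^{\rm id},J^*,\pi\}$,*
$$\mathrm{GG}_n(J,A_\pi)\ge c\,\kappa\,\Gamma r\,\Psi_p(n,d).$$

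**Sign-PGD** Take $K\lambda\ge\epsilon$ and $\Gamma\epsilon\sqrt d=1$. Combine Theorem 5.2(b) with Corollary 4.3 and the elementary bound $\|w_T-w_0\|\le L_{\mathcal W}H$. Over losses with $L_{\mathcal W}=6$, $\Gamma_{\mathcal X}=\Gamma$ and $\mu=1/2$, and over distributions and step size schedules, we obtain

$$\sup\ \mathrm{GG}_n(J^*,A_{\text{sign-PGD}})=\tilde\Theta\big(\min\{1,\sqrt{d/n}\}\big).$$

The same holds for $J^{\rm id}$. Standard SGD has gap $O(1/n)$ on this class (Hardt et al., 2016). Thus AT can cost a factor $d$ in sample size, and up to logarithms no attack is worse than sign-PGD.

**The $G_p$ family** Fix $\Gamma_{\mathcal X}r=1$. For $p<2$, the gap is $\tilde O(n^{1/2-1/p})$ with only a factor $\sqrt{\ln 2d}$ depending on the dimension. For $1<p<2$ this exponent is optimal. At $p=2$ the gap can be constant once $d\ge6n$. The same is true for $p>2$, since the instance with $\Gamma=1/R\le1/r$ belongs to the class. Although every $G_p$ is discontinuous, the members of the family have very different worst-case rates.

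## 6 Revisit of the Sign Function in Evaluation

The loss induced by sign-PGD need not be Lipschitz in $w$, so Theorem 4.2 does not apply to it as an evaluation loss. Since $f_J\le f_{J^*}$, we still have, for every $J$,

$$\mathrm{GG}_n(J,A)\le\mathrm{GG}_n(J^*,A)+\mathbb E\,\frac1n\sum_{i=1}^n(f_{J^*}-f_J)(A(S),z_i).\tag{9}$$

The first term vanishes by Corollary 4.3. A persistent gap must therefore come from $J$ failing to maximize the loss on the training set. This can happen on a single problem that does not depend on $n$ or $T$.

**Theorem 6.1.** *Fix $d,K,\lambda,\epsilon$ and $\zeta\in(0,1)$. Let $\pi$ be sign-PGD and $r=\min\{\epsilon,K\lambda\}$. There are a distribution $\mathcal D$ and a $C^\infty$ loss on $\mathcal W=[-1,1]^2$ with the following properties. The loss satisfies (1)–(3) with $\mu=1/2$ and $\beta=3/2$, and it is $L_{\mathcal X}$-Lipschitz in $x$ with $L_{\mathcal X}\ge1/\sqrt d$. With $w_0=0$ and $\tau_t=1/2$, for all $n$ and $T$,*

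$$\mathrm{GG}_n(\pi,A_\pi)\ge(1-e^{-T/n}-\zeta)\,L_{\mathcal X}\,r\sqrt d .$$

When $K\lambda\ge\epsilon$ and training lasts several epochs, this is close to $L_{\mathcal X}\epsilon\sqrt d$. The constant $2L_{\mathcal X}\epsilon\sqrt d$ in Corollary 5.2 of Tian & Mao (2025) is thus optimal up to a factor of two.

On this problem the standard and robust gaps both tend to zero. The model masks its gradients, in the sense of Athalye et al. (2018), at the points it has seen. No gradient met by the attack has a zero coordinate, so the convention for $\mathrm{sgn}(0)$ is immaterial.

## 7 Limitations

For non-convex losses, the horizon can grow exponentially in $|\mu|\sum_t\tau_t$, so we do not obtain numerically useful bounds for deep networks. The lower bounds are worst-case constructions, and those of Sections 4 and 5 use exponentially many parameters. For $J^{\rm id}$ and $J^*$ with $d<6n$ and a small radius, our upper and lower bounds differ by the factor $\kappa$. Finally, at $\epsilon=0$ Theorem 4.2 gives $\tilde O(1/\sqrt n)$, and does not recover the in-expectation rate $O(1/n)$ of standard SGD.

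## A Proofs

**Proof of Lemma 4.1** Fix $S$ and a run with horizon at most $H$. Its step sizes and batches are constants from now on. Let $F_t(w)$ be the average of $f(w,x_i+u,y_i)$ over $(i,u)\in B_t$. Put

$$P_t=\prod_{s=t+1}^T(1-\mu\tau_s),\qquad a_t=\tau_tP_t .$$

Then $P_T=1$, $\sum_ta_t\le H$ and $\mu a_t=P_t-P_{t-1}$.

*Step 1: replaying a run with noisy updates.* The map $w\mapsto w-\tau_t\nabla F_t(w)$ is $(1-\mu\tau_t)$-Lipschitz on $\mathcal W$. If $F_t$ is $C^2$, this holds because its Jacobian is symmetric with spectrum in $[0,1-\mu\tau_t]$. The general case follows by mollifying in the interior of $\mathcal W$ and taking limits.

Consider a random sequence $v_0=w_0$, $v_t=\Pi_{\mathcal W}[v_{t-1}-\xi_t]$. Suppose that, conditionally on the past,

$$\|\mathbb E\xi_t-\tau_t\nabla F_t(v_{t-1})\|\le b_t,\qquad \mathbb E\|\xi_t-\mathbb E\xi_t\|^2\le V_t$$

for constants $b_t$ and $V_t$. Let $E_t=(\mathbb E\|v_t-w_t\|^2)^{1/2}$. Non-expansiveness of the projection, the bias–variance decomposition and Minkowski's inequality give

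$$E_t^2\le\big((1-\mu\tau_t)E_{t-1}+b_t\big)^2+V_t .$$

Multiply by $P_t^2$ and use $P_t(1-\mu\tau_t)=P_{t-1}$. For non-negative numbers, $(B+\sqrt V)^2+V'\le(B+\sqrt{V+V'})^2$. Induction therefore gives

$$E_T\le\sum_tP_tb_t+\Big(\sum_tP_t^2V_t\Big)^{1/2}.\tag{10}$$

In particular, the choice $\xi_t=0$ shows that $\|w_T-w_0\|\le L_{\mathcal W}H$.

*Step 2: splitting the gradient into scales.* For $0\le j<\Lambda$, fix a net $\mathcal U_j\subset\mathcal U$ with at most $2^{2^j}$ points and radius $e_{2^j}(\mathcal U)$. Let $u^{(j)}$ be a point of $\mathcal U_j$ nearest to $u$. Define

$$D_0(w;i,u)=\nabla_wf(w,x_i+u^{(0)},y_i),$$
$$D_j(w;i,u)=\nabla_wf(w,x_i+u^{(j)},y_i)-\nabla_wf(w,x_i+u^{(j-1)},y_i),\qquad j\ge1 .$$

Conditions (1) and (2) give $\|D_0\|\le L_{\mathcal W}$, and $\|D_j\|\le2\min\{L_{\mathcal W},\Gamma_{\mathcal X}e_{2^{j-1}}\}$ for $j\ge1$. They also show that $\sum_jD_j$ differs from $\nabla_wf(w,x_i+u,y_i)$ by at most $2\min\{L_{\mathcal W},\Gamma_{\mathcal X}e_{2^{\Lambda-1}}\}$. Since $n/2<2^{\Lambda-1}\le n$, definition (5) yields

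$$\|D_j\|\le3\mathcal C_n2^{-j/2},\qquad\Big\|\nabla_wf(w,x_i+u,y_i)-\sum_{j<\Lambda}D_j(w;i,u)\Big\|\le\frac{3\mathcal C_n}{\sqrt n}.\tag{11}$$

*Step 3: rounding the factors $P_t$.* Let $P^*=\max\{1,1-\mu H\}$. The sequence $(P_t)_{t=0}^T$ is non-negative and monotone. By telescoping,
$$\max_tP_t\le P^*,\qquad P^*-\min_tP_t\le|\mu|H.$$

Call step $t$ *negligible* if $\max\{P_{t-1},P_t\}\le P^*/n$. If $\mu=0$, no step is negligible. Otherwise, summing $|\mu|a_t=|P_t-P_{t-1}|$ gives

$$\sum_{t\text{ negligible}}a_t\le\frac{(P^*/n-\min_tP_t)_+}{|\mu|}\le\frac Hn.\tag{12}$$

For any other step, $P_{t-1}\le2P_t$ implies $P_t>P^*/(2n)$. Hence there is an integer $l_t\in[0,\Lambda]$ such that $\bar P_t:=P^*2^{-l_t}$ lies in $[P_t,2P_t)$.

*Step 4: sampling.* At negligible steps set $\xi_t=0$, so that $b_t=\tau_tL_{\mathcal W}$ and $V_t=0$. At every other step, and for each $j<\Lambda$, put

$$h_{t,j}=\frac{2^jH}{m\bar P_t}.$$

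Draw a Poisson number of elements of $B_t$, with mean $\tau_t/h_{t,j}$, uniformly with replacement. All draws are independent. We call these the *atoms* of level $j$ at step $t$. Set

$$\xi_t=\sum_{j<\Lambda}h_{t,j}\sum_{\text{atoms }(i,u)\text{ of level }j}D_j(v_{t-1};i,u).$$

A Poisson sum with rate $\nu$ of independent copies of a vector $X$ has mean $\nu\,\mathbb EX$ and total variance $\nu\,\mathbb E\|X\|^2$. By (11), we may therefore take

$$b_t=\frac{3\tau_t\mathcal C_n}{\sqrt n},\qquad V_t=\sum_{j<\Lambda}\tau_th_{t,j}\cdot9\mathcal C_n^22^{-j}=\frac{9\mathcal C_n^2\Lambda H\tau_t}{m\bar P_t}.$$

Now (10), (12) and $m\le n$ give

$$E_T\le\frac{3H\mathcal C_n}{\sqrt n}+\frac{HL_{\mathcal W}}n+3H\mathcal C_n\sqrt{\Lambda/m}\le7H\mathcal C_n\sqrt{\Lambda/m}.\tag{13}$$

*Step 5: encoding.* List the atoms in time order. For each atom record

- the numbers $j$, $i$ and $l_t$, using $\Lambda$ bits each;
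- the net point $u^{(j)}$ and, if $j\ge1$, the net point $u^{(j-1)}$;
- one bit indicating whether it is the last atom of its step.

An atom of level $j$ takes between $\Lambda$ and $4\Lambda+2^{j+1}$ bits. Steps without atoms leave $v_t$ unchanged, so their number and positions need not be recorded. The string and the samples indexed in it thus determine $v_T$, by a rule that does not depend on the run. This rule is $\mathrm{Dec}_m$. Invalid strings are decoded as $w_0$. Property 1 follows.

The expected number of atoms of level $j$ is at most $\sum_t 2m2^{-j}a_t/H\le2m2^{-j}$. The expected length of the string is therefore at most

$$\sum_{j<\Lambda}2m2^{-j}(4\Lambda+2^{j+1})\le20m\Lambda .$$

By Markov's inequality, the length exceeds $60m\Lambda$ with probability at most $1/3$. Likewise, $\|v_T-w_T\|$ exceeds twice the bound (13) with probability at most $1/4$. Some outcome avoids both events, which proves property 2. $\square$

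**Proof of Theorem 4.2** Let $m$ range over $1,2,4,\dots,2^{\Lambda-1}$. Put $\rho_m=14H\mathcal C_n\sqrt{\Lambda/m}$, and let $\mathrm{Dec}_{1/2}$ be the constant map $w_0$.

Fix $m$ and two strings $\sigma,\sigma'$ of length at most $60m\Lambda$. The points $v=\mathrm{Dec}_m(\sigma,S)$ and $v'=\mathrm{Dec}_{m/2}(\sigma',S)$ depend on a fixed set of at most $120m$ samples. Condition on these samples. Then $\ell(v,\cdot)-\ell(v',\cdot)$ is a fixed function, bounded in absolute value by $L_\ell\|v-v'\|$, and the remaining samples are i.i.d. By Hoeffding's inequality, with probability at least $1-2e^{-t}$,

$$|\mathrm{gap}_\ell(v)-\mathrm{gap}_\ell(v')|\le L_\ell\|v-v'\|\Big(\frac{240m}n+\sqrt{\frac{2t}n}\Big).\tag{14}$$

There are at most $2^{120m\Lambda+2}\le e^{85m\Lambda}$ such pairs of strings. Take $t=85m\Lambda+\ln(2\Lambda/\delta)$. By a union bound, (14) holds for all $m$ and all pairs with probability at least $1-\delta$.

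On this event, let $w\in\mathrm{Reach}_H(S)$. Lemma 4.1 gives decoded points $v_m$ with $\|v_m-w\|\le\rho_m$. Set $v_{1/2}=w_0$, and recall that $\|w-w_0\|\le L_{\mathcal W}H\le\rho_1$. Then $\|v_m-v_{m/2}\|\le3\rho_m$ for every $m$. Since $m\le n$, (14) gives

$$|\mathrm{gap}_\ell(v_m)-\mathrm{gap}_\ell(v_{m/2})|\le\frac{CL_\ell H\mathcal C_n}{\sqrt n}\Big(\Lambda+\sqrt{\frac{\Lambda\ln(2\Lambda/\delta)}m}\Big).$$

The sum over the $\Lambda$ values of $m$ is at most $CL_\ell H\mathcal C_n(\Lambda^2+\ln(1/\delta))/\sqrt n$. For the largest $m$, which exceeds $n/2$,
$$|\mathrm{gap}_\ell(w)-\mathrm{gap}_\ell(v_m)|\le2L_\ell\rho_m\le CL_\ell H\mathcal C_n\sqrt{\Lambda/n}.$$
Adding these bounds and using $\Lambda\le C\ln n$ proves (7). $\square$

**A construction for the lower bounds** Let $2\le k\le n$. Let $u_s$, for $s\in\{\pm1\}^k$, be points of $\mathbb R^d$ at mutual distances at least $2\rho>0$. Let $g\in(0,1]$. Take either $\gamma=1$, or $k=n$ and $\gamma=1/g$.

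The input is $x=0$, and the label $y$ is uniform on $\{1,\dots,k\}$. The weights are $w=(a,b)\in\mathbb R^k\times\mathbb R^{2^k}$, with
$$\mathcal W=\{\|a\|\le1,\ \|b\|\le g\},\qquad w_0=0.$$

Let $\theta=(\lceil n/k\rceil-\frac12)/n$. Let $\phi_y\in\mathbb R^k$ be the $y$-th basis vector minus $\theta\mathbf 1$. Since $k\theta\le3/2$, we have $\|\phi_y\|^2=1-2\theta+k\theta^2\le1$. Define

$$\psi_s(x)=\big(1-\|x-u_s\|^2/\rho^2\big)_+^3,\qquad Q(w,y)=\sum_{s:\,s[y]=-1}b[s]^2,$$

$$f_0(w,x,y)=\tfrac12\|w\|^2-\langle a,\phi_y\rangle+\tfrac\gamma2Q(w,y)+g\sum_s(g-b[s])\,\psi_s(x).\tag{15}$$

Each $\psi_s$ is $C^2$ and $(2/\rho)$-Lipschitz, and at most one of them is non-zero at any point. So $f_0$ satisfies (1)–(3) with $L_{\mathcal W}=5$, $\Gamma_{\mathcal X}=2g/\rho$, $\mu=1$ and $\beta=1+\gamma$. The loss $Q/(2g)$ is $1$-Lipschitz on $\mathcal W$.

**Lemma A.1.** *Suppose that $\pi(0;y,w)=u_{\mathrm{sgn}(a)}$ whenever $a$ has no zero coordinate. Run $A_\pi$ on $f_0$ with constant step size $\tau\le\min\{1/(1+\gamma),1/(1000n^2)\}$ for $T\ge7/\tau$ steps. Then*

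$$\mathbb E\,\mathrm{gap}_Q(w_T)\ge\frac{g^2}{35}\sqrt{k/n}.$$

*Moreover, the expected gap of the loss $-\langle a,\phi_y\rangle$ is non-negative.*

*Proof.* If step $t$ uses the label $y$ and the perturbed input $x'$, the updates are

$$a_t=(1-\tau)a_{t-1}+\tau\phi_y,$$
$$b_t[s]=\big(1-\tau-\tau\gamma\mathbb 1\{s[y]=-1\}\big)b_{t-1}[s]+\tau g\,\psi_s(x').$$

By induction, $\|a_t\|\le1$, $b_t\ge0$ and $\|b_t\|_1\le g$. So the projection is never active.

Condition on $S$. Let $N_y$ be the number of samples with label $y$, and let $\bar\phi=\frac1n\sum_i\phi_{y_i}$. Then
$$\bar\phi[y]=\big(N_y-\lceil n/k\rceil+\tfrac12\big)/n,$$
which has magnitude at least $1/(2n)$. Let $s^*=\mathrm{sgn}(\bar\phi)$. We have $s^*[y]=-1$ exactly when $N_y<n/k$. Also,

$$\mathbb Ea_t=(1-(1-\tau)^t)\bar\phi,\qquad\mathbb E\|a_t-\mathbb Ea_t\|^2\le\tau^2\sum_{l\ge0}(1-\tau)^{2l}\le\tau .$$

Call step $t$ *bad* if $\mathrm{sgn}(a_{t-1})\ne s^*$. For $t>\lceil1/\tau\rceil$, every coordinate of $\mathbb Ea_{t-1}$ has magnitude at least $1/(4n)$. By Chebyshev's inequality, such a step is bad with probability at most $16n^2\tau$. Hence the variable

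$$X=(1-\tau)^T+\sum_{t\text{ bad}}\tau(1-\tau)^{T-t}\in[0,1]$$

satisfies
$$\mathbb EX\le(1-\tau)^{T-\lceil1/\tau\rceil}+16n^2\tau\le e^{-5}+0.016\le1/40.$$

At every step that is not bad, the attack returns $u_{s^*}$. The factor multiplying $b_{t-1}[s^*]$ is always at least $1-2\tau$. This is clear if $\gamma=1$. If $k=n$, it holds because no training label has $s^*[y]=-1$. Unrolling the recursion gives

$$b_T[s^*]\ge g\sum_{t\text{ not bad}}\tau(1-2\tau)^{T-t}\ge g\big(\tfrac12-X\big),\qquad\sum_{s\ne s^*}b_T[s]\le gX .$$

Let $M_s=\sum_{y:\,s[y]=-1}(1/k-N_y/n)$. For every $s$,
$$|M_s|\le M_{s^*}=\tfrac12\sum_y|N_y/n-1/k|.$$
Therefore

$$\mathrm{gap}_Q(w_T)=\sum_sb_T[s]^2M_s\ge g^2M_{s^*}\big((\tfrac12-X)_+^2-X^2\big)\ge g^2M_{s^*}\big(\tfrac14-2X\big).$$

Its expectation given $S$ is at least $g^2M_{s^*}/5$.

The binomial variable $N_y$ has variance $v\ge n/(2k)\ge1/2$. Its fourth central moment is at most $v+3v^2\le5v^2$. Hölder's inequality gives $\mathbb E|N_y-n/k|\ge\sqrt{v/5}$. Thus $\mathbb EM_{s^*}\ge\frac17\sqrt{k/n}$, which proves the first claim.

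The expected gap of $-\langle a,\phi_y\rangle$ equals $(1-(1-\tau)^T)\,\mathbb E\|\bar\phi-\mathbb E\bar\phi\|^2$, which is non-negative. $\square$

**Proof of Theorem 4.4** We may assume $e_k:=e_k(\mathcal U)>0$. Choose $2^k$ points $u_s\in\mathcal U$ at mutual distances at least $e_k$. Use $f=f_0$ with
$$\rho=e_k/2,\qquad g=\min\{1,\Gamma e_k\}/4,\qquad\gamma=1.$$
Then $2g/\rho\le\Gamma$, so (1)–(3) hold with the stated constants. Let $\pi(x;y,w)=x+u_{\mathrm{sgn}(a)}$, counting zero coordinates as positive. By Lemma A.1, the loss $\ell=Q/(2g)$ has expected gap at least $g\sqrt{k/n}/70$. $\square$

**Proof of Corollary 5.1** Each step of the attack has $p$-norm at most $\lambda$, and the projection does not increase the magnitude of any coordinate of $x'-x$. So the perturbations lie in $\mathcal U=\{u:\|u\|_p\le r\}$. By Theorem 4.2, it suffices to show that, for $k\le n$,

$$\sqrt{k/n}\;e_k(\mathcal U)\le Cr\,\Psi_p(n,d)\sqrt{\ln2d}.$$

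If $d\le n$, this follows from (6), because
$$\mathrm{wd}(\mathcal U)\le rd^{1-1/p}\,\mathbb E\|\xi\|_\infty\le rd^{1-1/p}\sqrt{2\ln2d}.$$

If $d>n$ and $p\ge2$, it follows from $e_k(\mathcal U)\le\max_{u\in\mathcal U}\|u\|=rd^{1/2-1/p}$.

Finally, let $d>n$ and $p\le2$. Let $\mathcal U'$ be the set of vectors in $\mathcal U$ with at most $n$ non-zero coordinates. Outside its $n$ largest coordinates, a vector $u\in\mathcal U$ has entries of magnitude at most $rn^{-1/p}$. These entries have squared norm at most
$$(rn^{-1/p})^{2-p}\,r^p=r^2n^{1-2/p}.$$
Hence $e_k(\mathcal U)\le e_k(\mathcal U')+rn^{1/2-1/p}$. Vectors in $\mathcal U'$ have $1$-norm at most $rn^{1-1/p}$, so $\mathrm{wd}(\mathcal U')\le rn^{1-1/p}\sqrt{2\ln2d}$. Applying (6) to $\mathcal U'$ finishes the proof. $\square$

**Proof of Theorem 5.2** Let $k=\min\{\lfloor d_0/6\rfloor,n\}\ge2$.

*The loss.* By Hoeffding's inequality, at most a fraction $e^{-d_0/8}$ of $\{\pm1\}^{d_0}$ has inner product greater than $d_0/2$ with a given sign vector. Since $e^{d_0/8}\ge2^k$, greedy selection gives $2^k$ sign vectors $v_s$ with pairwise inner products at most $d_0/2$. Pad them with zeros to length $d$, and put $u_s=rd_0^{-1/p}v_s$. Then $\|u_s\|=R$, and

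$$\|u_{s'}-tu_s\|^2\ge R^2(1-t+t^2)\qquad(s'\ne s,\ 0\le t\le1).\tag{16}$$

Take $\rho=R/2$ and $g=\Gamma R/6$. By (16) with $t=1$, the points $u_s$ are at mutual distances at least $2\rho$. If $d\ge6n$, then $k=n$ and we take $\gamma=1/g$. Otherwise we take $\gamma=1$. Define

$$f=f_0+\alpha\sum_s\chi_s(a)\tanh\langle u_s,x-u_s\rangle,\qquad\chi_s(a)=\prod_{y=1}^k\big(s[y]\,a[y]\big)_+^3 .$$

The added sum is $C^2$, with bounded first and second derivatives on $\mathcal W\times\mathbb R^d$. For small enough $\alpha>0$, the loss $f$ therefore satisfies (1)–(3) with $L_{\mathcal W}=6$, $\Gamma_{\mathcal X}=3g/\rho=\Gamma$, $\mu=1/2$ and $\beta=2+\gamma$.

*The attack.* Suppose that $a$ has no zero coordinate, and let $s=\mathrm{sgn}(a)$. Then $\chi_s(a)>0$, and every other $\chi_{s'}$ vanishes near $a$. By (16), every $\psi_{s'}$ with $s'\ne s$ vanishes near the segment $[0,u_s]$.

On this segment, $\nabla\psi_s$ is a non-negative multiple of $v_s$, and its coefficient $g(g-b[s])$ in (15) is non-negative. The input gradient of the added term is a positive multiple of $v_s$. Thus $G_p(\nabla_xf)=d_0^{-1/p}v_s$ on the whole segment.

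The attack therefore moves along the segment and ends at $u_s$. For $p<\infty$ the projection is inactive because $K\lambda\le\epsilon$. For $p=\infty$ the endpoint is $\min\{\epsilon,K\lambda\}v_s=u_s$.

*The weights.* In the situation just described, the added term has zero weight gradient at $x=u_s$. If instead $a$ has a zero coordinate, every $\nabla\chi_s(a)$ vanishes, so the added term has zero weight gradient at every $x$. In both cases the weights are updated exactly as for $f_0$, and Lemma A.1 applies.

*The gaps.* We have $R\sqrt{k/n}\ge c\,r\Psi_p(n,d)$. Indeed, if $d\ge6n$, then $k=n$ and $R\ge r\Psi_p/\sqrt6$. Otherwise $d_0=d$, $k\ge d/12$, and $d^{1-1/p}/\sqrt n\ge\Psi_p$. Part (a) follows with $\ell=Q/(2g)$.

For (b), observe that $f$ is the sum of a function of $(w,y)$ and a function of $(w,x)$. For $J\in\{J^{\rm id},J^*,\pi\}$, the second function contributes the same value for every label and cancels in the gap. Lemma A.1 gives

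$$\mathrm{GG}_n(J,A_\pi)\ge\frac{\gamma g^2}{70}\sqrt{k/n}.$$

Since $\gamma g\ge\kappa/6$, this proves (b). $\square$

**Proof of Theorem 6.1** We prove the bound with $5\zeta$ in place of $\zeta$, which suffices. Write $w=(a,b)$, and let $\bar x$ be the mean of the coordinates of $x$. There is a single label. Let $\omega=\zeta\min\{\lambda,\epsilon\}/10$. The input is $x=\omega Z\mathbf 1$, where

$$Z=\sum_{k\ge1}B_k2^{-k^2}\in[0,1)$$

and the digits $B_k$ are independent fair bits. The support $\mathcal Z$ of $Z$ is compact, and each digit is a continuous function on it.

*The loss.* Choose the following smooth functions on $\mathbb R$.

- The function $h$ is supported within distance $2\omega$ of $\pm r$, and $h(\omega z\pm r)=z$ for $z\in[0,1]$.
- The function $\nu$ vanishes on $[-2\omega,2\omega]$. On $[0,\infty)$ it satisfies $0\le\nu'\le1$, with $\nu'=1$ on $[3\omega,\infty)$. On $(-\infty,0]$ it satisfies $-\zeta\le\nu'\le0$, with $\nu'=-\zeta$ on $(-\infty,-3\omega]$.

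Choose $0<\eta\le\min\{1,\zeta r\}$ with $\eta\sup|h'|<\zeta$. Let

$$f(w,x)=\tfrac12\|w\|^2-a-\eta\,b\,h(\bar x)+\nu(\bar x)+\Phi(a,b,\bar x),$$

where $\Phi$ is defined below and vanishes for $|\bar x|\ge2\omega$.

For $|\bar x|\ge3\omega$, every coordinate of $\nabla_xf$ has the sign of $\bar x$. At a data point $\omega z\mathbf 1$, every coordinate has the sign of $\partial_{\bar x}\Phi$, which we will make non-zero at all iterates. The first step of the attack has length at least $10\omega$ in each coordinate. The attack therefore keeps its initial direction and ends at $\bar x=\omega z\pm r$.

Both directions give the same weight update. If the first $t$ steps use samples with values $Z_1,\dots,Z_t$, then

$$a_t=1-2^{-t},\qquad b_t=\eta2^{-t}\sum_{l=1}^t2^{l-1}Z_l.\tag{17}$$

These points lie in $\mathcal W$, so the projection is inactive.

*The weights remember the samples.* Let $B_{l,k}$ be the digits of $Z_l$, and put $M_k=\sum_{l=1}^t2^{l-1}B_{l,k}<2^t$. Then $V:=2^tb_t/\eta$ equals $\sum_kM_k2^{-k^2}$.

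Fix $k\ge t\ge1$ and consider $2^{k^2}V$. The terms with index below $k$ are multiples of $2^{2k-1}$, hence of $2^t$. The terms with index above $k$ sum to less than $1$. So
$$M_k=\lfloor2^{k^2}V\rfloor\bmod2^t.$$
Thus $b_t$ determines all digits with index $k\ge t$ of each of $Z_1,\dots,Z_t$.

*The function $\Phi$.* Choose $m_t$ with $t2^{-m_t}\le\zeta$. Say that $z\in\mathcal Z$ *matches* $(Z_1,\dots,Z_t)$ if it agrees with some $Z_l$ in all digits with $t\le k<t+m_t$. Nothing matches when $t=0$.

Let $E_t^-$ be the set of pairs $(b_t,\omega z)$ arising through (17) from matching tuples $(Z_1,\dots,Z_t,z)\in\mathcal Z^{t+1}$. Let $E_t^+$ be the set arising from non-matching tuples. Matching involves finitely many digits, so both sets are continuous images of compact sets. They are disjoint by the previous paragraph. Hence there is $\varphi_t\in C_c^\infty(\mathbb R^2)$ equal to $\pm1$ on $E_t^\pm$.

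Choose $\chi\in C_c^\infty((-2\omega,2\omega))$ equal to $1$ near $[0,\omega]$. Choose $\vartheta_t\in C_c^\infty(\mathbb R)$ equal to $1$ at $1-2^{-t}$, and equal to $0$ at $1-2^{-t'}$ for all $t'\ne t$. Define

$$\Phi(a,b,\bar x)=\sum_{t\ge0}\alpha_t\,\vartheta_t(a)\,\chi(\bar x)\int_0^{\bar x}\varphi_t(b,s)\,ds .$$

Here $\alpha_t>0$ is so small that all partial derivatives of the $t$-th term up to order $t+2$ are at most $\zeta2^{-t-3}$ in absolute value.

Then $\Phi$ is $C^\infty$, and its partial derivatives up to order two are bounded by $\zeta/4$. So $f$ satisfies (1)–(3) with $\mu=1/2$ and $\beta=3/2$, and we may take $L_{\mathcal X}=(1+\zeta)/\sqrt d$. Moreover, $\partial_{\bar x}\Phi(a_t,b_t,\omega z)$ equals $-\alpha_t$ if $z$ matches, and $\alpha_t$ otherwise. It is never zero, which justifies (17) by induction.

*The gap.* At $w_T$, the loss induced by sign-PGD at the input $\omega z\mathbf 1$ is

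$$\tfrac12\|w_T\|^2-a_T-\eta b_Tz+\nu(\omega z\pm r),$$

with the minus sign exactly when $z$ matches. The first two terms do not depend on $z$. The others satisfy

$$\eta b_Tz\in[0,\zeta r],\qquad\nu(\omega z-r)\in[0,\zeta r],\qquad\nu(\omega z+r)\in[(1-\zeta)r,\,r].$$

A fresh sample matches with probability at most $T2^{-m_T}\le\zeta$. Every training sample that has been drawn matches, and the expected fraction never drawn is at most $e^{-T/n}$. Therefore

$$
\begin{aligned}
\mathrm{GG}_n(\pi,A_\pi)&\ge(1-\zeta)^2r-\zeta r-\big(\zeta r+e^{-T/n}r\big)\\
&\ge(1-e^{-T/n}-4\zeta)\,r\\
&\ge(1-e^{-T/n}-5\zeta)\,L_{\mathcal X}\,r\sqrt d .
\end{aligned}
$$

This completes the proof. $\square$
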